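# A Sharp Acceptance Test for the Subspace Newton's Method on $\ell_0$-Regularized Problems with Convex Loss and Box Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its support has settled, the subspace Newton's method of Ye and Li accepts a Newton direction $d$ only if $\langle\nabla f,d\rangle\le-\delta\|d\|^2$. We determine how far this test can be relaxed without losing convergence of the iterates, for convex losses with Lipschitz gradient and a sufficiently small proximal step size. Replace $\|d\|^2$ by $\|d\|^p$ and let $r\ge2$ be an integer. The iterates converge for all such losses of class $C^r$, in all dimensions, if and only if $p\le r$. For $p>r$, we construct a convex $C^r$ loss on which every full Newton step is accepted and the limit points fill a segment. For $p\le r$, we prove finite length without strict complementarity, isolated limit points or a Kurdyka–Łojasiewicz inequality. In the class $C^2$, every nondecreasing replacement of $\delta\|d\|^2$ by $o(\|d\|^2)$ already fails in two variables.

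## 1 Introduction

Sparse models with bounds on the unknowns are common in signal recovery and regression. They lead to the problem
$$\min_{x\in\Omega}\ \phi(x):=f(x)+\lambda\|x\|_0,\qquad \Omega:=\{x\in\mathbb R^n:-l\le x\le u\},\tag{1.1}$$
where $\lambda>0$ and $l,u$ have positive entries. Throughout, $f$ is convex and of class $C^2$, with $\nabla^2f\preceq LI$.

Without bounds, the standard first-order method is iterative hard thresholding [1], and Zhou, Pan and Xiu [2] proposed a subspace Newton's method. With bounds, Lu [3] proved that proximal iterative hard thresholding converges for smooth convex losses. Ye and Li [4] combined the two approaches in the method BNL0R. They prove convergence of the whole sequence when a limit point is isolated and satisfies strict complementarity, and a quadratic rate under local strong convexity and a locally Lipschitz Hessian [4, Theorems 6 and 7]. Related hybrid methods are analyzed through the Kurdyka–Łojasiewicz (KL) inequality [5, 6], which smooth convex functions need not satisfy.

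On a settled support, BNL0R requires $\langle\nabla f(x),d\rangle\le-\delta\|d\|^2$. Its authors already loosen their acceptance conditions to admit more Newton steps [4, Remark 2], but they keep the exponent 2. A larger exponent, as used in [7], is attractive at degenerate minimizers. For $(x-c)^4$ near $c$, the exponent 2 rejects every Newton step, whereas the exponent 4 with $\delta\le108$ accepts them all. This raises the question of which tests preserve convergence.

Our answer has three parts. Firstly, for every $p>r\ge2$ with $r$ an integer, the exponent $p$ admits a nonconvergent sequence of full Newton steps on a convex $C^r$ loss, in a dimension depending on $p$ and $r$ (Theorem 3). Secondly, for $C^2$ losses, which is the class used in [4], any nondecreasing test function of smaller than quadratic order fails in the plane (Theorem 2). Thirdly, these examples are sharp. Under the step size condition (2.5), the iterates have finite length whenever $p\le r$ (Theorem 1). In particular, under (2.5) the original test gives convergence for convex losses without isolation or strict complementarity.

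The closest earlier counterexample is due to Bolte and Pauwels [8], who showed that the continuous Newton flow of a smooth convex function need not converge. Failures of Newton's method with line searches appear in [9, 10]. To our knowledge, no threshold relating the acceptance test to the smoothness of the loss was known. Our convergence proof builds on the self-contractedness of proximal gradient sequences, observed by Böhm and Daniilidis [11], and on a theorem of Stepanov and Teplitskaya [12]. The multiscale helix in Theorem 3 borrows an idea from Assouad's embedding [13].

Section 2 states the method and its basic properties. Section 3 proves convergence, Section 4 gives the examples, and Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, $x_S$ for the subvector indexed by $S$, and $\mathbf 1$ for the all-ones vector. The diameter of $\Omega$ is $D$.

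## 2 Subspace Newton's method and its properties

### 2.1 Formulation of the method

Let $\tau>0$ satisfy $\theta:=\sqrt{2\tau\lambda}<\min_i\min\{l_i,u_i\}$. A point $x$ is *$\tau$-stationary* if it solves
$$\min_{v\in\Omega}\ \tfrac12\|v-x+\tau\nabla f(x)\|^2+\tau\lambda\|v\|_0.\tag{2.1}$$
At an iterate $x^k$, put $g^k=\nabla f(x^k)$, $H^k=\nabla^2f(x^k)$, $z^k=x^k-\tau g^k$ and
$$\mathcal I_k=\{i:|z_i^k|\ge\theta\},\quad \Theta_k=\{i\in\mathcal I_k:-l_i<z_i^k<u_i\},\quad \Gamma_k=\mathcal I_k\setminus\Theta_k.$$
Let $J_k$ be the complement of $\mathcal I_k$. Let $\bar x^k$ equal $\Pi_\Omega(z^k)$ on $\mathcal I_k$ and zero on $J_k$. This point solves (2.1) for $x=x^k$ [4, Lemma 2.1].

A Newton direction is any solution of
$$[g^k+H^kd^k]_{\Theta_k}=0,\qquad d_i^k=\bar x_i^k-x_i^k\quad(i\notin\Theta_k).\tag{2.2}$$
The trial point $x^k(\alpha)$ equals $x^k+\alpha d^k$ on $\Theta_k$ and $x^k+d^k$ elsewhere.

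A *test function* is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We call $d^k$ *acceptable* if $x^k+d^k\in\Omega$, $|\mathcal I_k|\le\|x^k\|_0$, and one of the following holds:
$$\mathcal I_k=\mathcal I_{k-1}\quad\text{and}\quad\langle g^k,d^k\rangle\le-\omega(\|d^k\|),\tag{2.3}$$
$$\Theta_k\setminus\mathcal I_{k-1}\ne\emptyset\quad\text{and}\quad\langle g^k_{\mathcal I_k},d^k_{\mathcal I_k}\rangle\le-\delta\|d^k\|^2+\|x^k_{J_k}\|^2/(4\tau).\tag{2.4}$$

**Algorithm 1** (BNL0R with test function $\omega$)

- **S0.** Choose $x^0\in\Omega$, $\delta\in(0,L]$, $\sigma\in(0,1/2)$ and $\beta\in(0,1)$. Put $\mathcal I_{-1}=\operatorname{supp}(x^0)$ and $k=0$.
- **S1.** Compute a solution $d^k$ of (2.2), if there is one.
- **S2.** If there is none, or if $d^k$ is not acceptable, take the proximal step $x^{k+1}=\bar x^k$ and go to S4.
- **S3.** Put $x^{k+1}=x^k(\alpha_k)$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f(x^k(\alpha))\le f(x^k)+\sigma\alpha\langle g^k,d^k\rangle$.
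- **S4.** Increase $k$ by one and return to S1.

The choice $\omega(t)=\delta t^2$ gives the method of [4]. That paper initializes $\mathcal I_{-1}=\emptyset$, which agrees with S0 at the starting point $x^0=0$ of its experiments. Our initialization ensures $\operatorname{supp}(x^k)\subseteq\mathcal I_{k-1}$ for all $k\ge0$ and any $x^0$.

In Sections 2 and 3 we assume
$$\tau\le\min\Big\{\frac{\beta\bar\alpha\delta}{nL^2},\frac1{4L}\Big\},\qquad\bar\alpha:=\frac{1-2\sigma}{L/\delta-\sigma}<1.\tag{2.5}$$
This holds whenever $\tau$ is at most half of the bound $\bar\tau$ in [4, (4.1)].

### 2.2 Descent and identification of the support

We drop the index $k$ when a single iteration is discussed. For $i\in\Gamma$, the number $d_i$ lies between $0$ and $-\tau g_i$. Hence
$$\langle g_\Gamma,d_\Gamma\rangle\le-\|d_\Gamma\|^2/\tau.\tag{2.6}$$
Write $\nu_k=-\langle g^k,d^k\rangle$. The next lemma adapts the descent analysis of [2, 4] to a general test function.

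**Lemma 2.1.** *Every line search terminates. If (2.3) holds and $d^k\neq0$, then*
$$\alpha_k\ge\min\{1,\ \beta\nu_k/(L\|d^k\|^2)\}.\tag{2.7}$$
*Moreover, there are $k_0$ and $S$ such that, for $k\ge k_0$, we have $\operatorname{supp}(x^k)=\mathcal I_k=S$ and $f(x^{k+1})\le f(x^k)$, and every Newton step satisfies (2.3).*

*Proof.* Let $E(\alpha)=f(x(\alpha))-f(x)-\sigma\alpha\langle g,d\rangle$ for $\alpha\in(0,1]$. Smoothness, (2.6) and $\frac L2(1-\alpha^2)\le\frac{1-\alpha}{4\tau}$ give
$$E(\alpha)\le\alpha(1-\sigma)\langle g_{\mathcal I},d_{\mathcal I}\rangle+\tfrac L2\alpha^2\|d\|^2+(1-\sigma\alpha)\langle g_J,d_J\rangle+\tfrac{1-\alpha}{4\tau}\|d_J\|^2.\tag{2.8}$$
Under (2.3) we have $d_J=0$, so $E(\alpha)\le0$ whenever $\alpha L\|d\|^2\le\nu$. This proves termination and (2.7). Such a step increases neither $f$ nor $\|\cdot\|_0$.

Under (2.4), some $i\in\Theta$ has $x_i=0$. Thus $\theta\le\tau|g_i|\le\tau L\|d\|$ by (2.2). Since $d_J=-x_J$,
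$$R:=\langle g_J,d_J\rangle+\frac{\|d_J\|^2}{4\tau}=\frac1\tau\sum_{j\in J}\Big(z_jx_j-\frac34x_j^2\Big)\le\frac{n\theta^2}{3\tau}\le\frac{\beta\bar\alpha\delta}3\|d\|^2.$$
For $\alpha\le\bar\alpha$ we have $L\alpha\le\delta(1-2\sigma+\sigma\alpha)$. Then (2.4) and (2.8) yield
$$E(\alpha)\le(1-\sigma\alpha)\big(R-\tfrac12\alpha\delta\|d\|^2\big).$$
This is negative on $[\beta\bar\alpha,\bar\alpha]$, so $\alpha_k\ge\beta\bar\alpha$. Also $\langle g,d\rangle\le R-\delta\|d\|^2\le-\frac23\delta\theta^2$. Each such step therefore lowers $\phi$ by a fixed positive amount.

By (2.1), a proximal step lowers $\phi$ by at least $\frac12(1/\tau-L)\|\bar x-x\|^2$. If it adds an index to the support, then $\|\bar x-x\|\ge\theta$.

Since $\phi$ is bounded below on $\Omega$, only finitely many Newton steps satisfy (2.4), and only finitely many proximal steps add an index. At a Newton step satisfying (2.3), the cardinality condition forces $\operatorname{supp}(x^k)=\mathcal I_k$, so no index is added. The supports are thus eventually nested, and hence eventually equal to one set $S$. Proximal steps have $\operatorname{supp}(x^{k+1})=\mathcal I_k$, so $\mathcal I_k=S$ for all large $k$. From then on $f$ decreases with $\phi$. ∎

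## 3 Convergence analysis

We first bound the length of a Newton step by the decrease it produces. We then bound the decrease that remains available on the same face of the box. Together these bounds show that Newton steps make up only a small part of any long path.

Let $X=\{x\in\Omega:\operatorname{supp}(x)\subseteq S\}$ and $t_k=\|x^{k+1}-x^k\|$. Let $\mathcal N$ be the set of Newton iterations $k\ge k_0$ with $d^k\ne0$. Since $d^k=0$ implies $\bar x^k=x^k$, every other iteration $k\ge k_0$ satisfies $x^{k+1}=\Pi_X(x^k-\tau g^k)$.

The line search gives $\sum_{k\in\mathcal N}\alpha_k\nu_k<\infty$. By (2.7) and $\|d^k\|\le D$,
$$\nu_k\to0\quad\text{along }\mathcal N.\tag{3.1}$$

**Lemma 3.1.** *For $k\in\mathcal N$,*
$$f(x^k)-f(x^{k+1})\ge\min\{\sigma/2,2\beta\}\,\frac{\nu_k}{\|d^k\|}\,t_k.$$

*Proof.* If $t\le2\alpha\|d\|$, this follows from the line search. Otherwise $\alpha<1$, and (2.7) gives $Lt\ge2\beta\nu/\|d\|$. We have $t^2=\alpha^2\|d\|^2+(1-\alpha^2)\|d_\Gamma\|^2$. Hence (2.5) and (2.6) give
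$$\langle g,x^{k+1}-x^k\rangle=-\alpha\nu+(1-\alpha)\langle g_\Gamma,d_\Gamma\rangle\le-2L(t^2-\alpha^2\|d\|^2)\le-\tfrac32Lt^2.$$
By smoothness, the decrease is at least $Lt^2\ge2\beta\nu t/\|d\|$. ∎

For $k\in\mathcal N$, define $F_k=\{x\in X:x_{\Gamma_k}=\bar x^k_{\Gamma_k}\}$. This face contains $x^{k+1}$, and there are at most $3^n$ such faces.

**Lemma 3.2.** *Let $f\in C^r$ for an integer $r\ge2$, and put $K=32r^2$. For every $\epsilon>0$ and all sufficiently large $k\in\mathcal N$,*
$$f(x^k)-f(x')\le K\nu_k+\epsilon\,\nu_k^{1-1/r}\|x'-x^k\|\qquad\text{for all }x'\in F_k.\tag{3.2}$$

*Proof.* Write $\|v\|_H^2=\langle v,Hv\rangle$. By (2.2) and (2.6),
$$\|d\|_H^2=\nu+\langle[g+Hd]_\Gamma,d_\Gamma\rangle\le\nu-\frac{\|d_\Gamma\|^2}\tau+\sqrt L\|d\|_H\|d_\Gamma\|\le\nu+\frac{\tau L}4\|d\|_H^2.$$
Thus $\|d\|_H^2\le2\nu$. Put $v=x'-x^k$. The vector $v-d$ is supported on $\Theta$, so it is orthogonal to $g+Hd$. Therefore
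$$-\langle g,v\rangle=\nu+\langle Hd,v\rangle-\|d\|_H^2\le\nu+\sqrt{2\nu}\,\|v\|_H.$$
If $-\langle g,v\rangle\le2\nu$, then (3.2) follows from convexity. Otherwise let $\psi(t)=f(x^k+tv/\|v\|)$ and $m=-\psi'(0)>0$. The last display gives
$$m^2\le8\nu\,\psi''(0).\tag{3.3}$$

Let $T$ minimize $\psi$ on $[0,\|v\|]$. Then $-m\le\psi'\le0$ on $[0,T]$, and $f(x^k)-f(x')\le mT$. Put $h=K\nu/m$. If $T\le h$ or $m\le\epsilon\nu^{1-1/r}$, then (3.2) holds. Suppose that both inequalities fail.

Let $\mu$ be the modulus of continuity of the $r$th derivative of $f$ on $\Omega$. The Taylor polynomial $P$ of $\psi'$ at $0$, of degree $r-1$, satisfies $|P|\le m+\mu(h)h^{r-1}$ on $[0,h]$. Markov's inequality for polynomials gives
$$\psi''(0)=P'(0)\le\frac{2r^2}h\big(m+\mu(h)h^{r-1}\big).$$
With (3.3), this yields $m\le\mu(h)h^{r-1}$, that is, $m^r\le\mu(h)(K\nu)^{r-1}$. Since $m>\epsilon\nu^{1-1/r}$, we obtain
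$$\epsilon^r<K^{r-1}\mu\big(K\nu^{1/r}/\epsilon\big).$$
By (3.1), this is impossible for large $k$, uniformly in $x'$. ∎

We also need the following result on self-contracted sequences.

**Proposition 3.3** ([12]). *For every finite-dimensional normed space $(E,|\cdot|)$, there is a constant $C$ with the following property. If $w^0,\dots,w^T\in E$ satisfy $|w^{k+1}-w^j|\le|w^k-w^j|$ for all $k<j$, then $\sum_k|w^{k+1}-w^k|\le C\max_{i,j}|w^i-w^j|$.*

**Theorem 1** (Finite length). *Let $f$ be convex and of class $C^r$ for an integer $r\ge2$, with $\nabla^2f\preceq LI$. Assume (2.5) and $\liminf_{t\downarrow0}\omega(t)/t^r>0$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$. The limit of $\{x^k\}$ is a $\tau$-stationary point and a local minimizer of (1.1).*

*Proof.* Since $\omega$ is nondecreasing, $\omega(t)\ge c_0t^r$ on $[0,D]$ for some $c_0>0$. By (2.3) and Lemma 3.1, there is $c_1>0$ with
$$f(x^k)-f(x^{k+1})\ge c_1\nu_k^{1-1/r}t_k\qquad(k\in\mathcal N).\tag{3.4}$$
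Let $C$ be the constant of Proposition 3.3 for $\mathbb R^n\times\mathbb R$ with the norm $\|x\|+|b|$. Put $\epsilon=c_1/(4\cdot3^nC)$. Increase $k_0$ so that (3.2) and $\nu_k\le1$ hold throughout $\mathcal N$. For $T\ge k_0$, define
$$\Lambda_T=\sum_{k_0\le k<T}t_k,\qquad b_T=\sum_{k\in\mathcal N,\ k<T}t_k.$$

First we bound $\Lambda_T$ in terms of $b_T$. Let $k_0\le k<j$. If $k\notin\mathcal N$, the projected gradient inequality [14, Lemma 2.3] gives
$$\|x^{k+1}-x^j\|^2\le\|x^k-x^j\|^2+2\tau\big(f(x^j)-f(x^{k+1})\big)\le\|x^k-x^j\|^2.$$
If $k\in\mathcal N$, the step increases the distance to $x^j$ by at most $t_k$, while $b_j-b_{k+1}=b_j-b_k-t_k$. In both cases the lifted points $(x^k,b_k)$ satisfy the hypothesis of Proposition 3.3. Hence
$$\Lambda_T\le C(D+b_T).\tag{3.5}$$

Next we bound $b_T$ in terms of $\Lambda_T$. Fix a face $F$ and list, in order, the indices $k\in\mathcal N$ with $k<T$ and $F_k=F$. Cut this list into blocks, starting a new block whenever $\nu_k$ falls below half of its value at the start of the current block. Consider a block with first index $i$ and last index $j$. Since $x^{j+1}\in F_i$, inequalities (3.4) and (3.2) give
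$$\sum_{k\in\text{block}}t_k\le\frac{2\big(f(x^i)-f(x^{j+1})\big)}{c_1\nu_i^{1-1/r}}\le\frac2{c_1}\Big(K\nu_i^{1/r}+\epsilon\sum_{k=i}^jt_k\Big).$$
The intervals $[i,j]$ of different blocks are disjoint. Their values $\nu_i^{1/r}$ sum to at most $(1-2^{-1/r})^{-1}\le2r$. Summing over blocks and faces gives
$$b_T\le\frac{4\cdot3^nrK}{c_1}+\frac{\Lambda_T}{2C}.$$
With (3.5), this bounds $\Lambda_T$ independently of $T$. So the sequence has finite length and a limit $x^*$.

For large $k\notin\mathcal N$ we have $\bar x^k=x^{k+1}$. For $k\in\mathcal N$, (2.2) gives $\|\bar x^k-x^k\|\le(1+\tau L)\|d^k\|$, and $c_0\|d^k\|^r\le\nu_k\to0$. Thus $\bar x^k\to x^*$. Passing to the limit in (2.1), with the lower semicontinuity of $\|\cdot\|_0$, shows that $x^*$ is $\tau$-stationary. For convex $f$, every such point is a local minimizer [4, Proposition 3(ii)]. ∎

## 4 Divergence results

We now show that the condition on $\omega$ is sharp. We say that $\omega$ *fails for $C^r$ in dimension $n$* if there are a nonnegative convex $C^r$ loss with $\nabla^2f\preceq I$ and a starting point in $\Omega=[-4,4]^n$ such that the following hold for all $\tau\le1/4$, $\lambda\le1$ and all $\delta,\sigma,\beta$ allowed in S0:

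- every iteration of Algorithm 1 is a full Newton step with positive definite Hessian;
- the limit points form a segment of length one in the interior of $\Omega$.

It suffices to find a nonnegative convex $f\in C^r$ with $\|\nabla f\|\le1$ and $\nabla^2f\preceq I$, and points $x^k\in[-1,1]^n$ whose limit points form a unit segment, such that
$$H^k\succ0,\quad H^kd^k=-g^k,\quad\nu_k\ge\omega(\|d^k\|),\quad f(x^k)-f(x^{k+1})\ge\nu_k/2,\tag{4.1}$$
where $d^k=x^{k+1}-x^k$. Indeed, translate the function and the points by $-2\cdot\mathbf 1$. Then $\theta<3/4\le|z_i^k|<4$ for all $i$ and $k$. So $\Theta_k$ contains every index, and (4.1) shows that each full Newton step is accepted.

Both examples use the following zigzag in the $(y,\xi)$-plane. Let $s_0$ be large. For $s\ge s_0$, take nondecreasing integers $N_s\ge2$ tending to infinity, and put
$$h_s=1/N_s,\qquad\eta_s=2^{-s-1}h_s.$$
In *stage $s$*, the point moves in $N_s$ equal steps from $y=2^{-s}$ to $y=2^{-s-1}$. Meanwhile $\xi$ moves from $0$ to $1$ if $s$ is even, and from $1$ to $0$ if $s$ is odd. Each step lowers $y$ by $\eta_s$. The limit points of the resulting sequence $(y_k,\xi_k)$ form $\{0\}\times[0,1]$.

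Let $\mathcal K_s$ index the starting points of the steps of stage $s$, and let $\mathcal K_s^+$ also include the end point of the stage. Then
$$|y_j-y_k|\ge\eta_s\ \ (k\in\mathcal K_s,\ j\ne k),\qquad|\xi_j-\xi_k|\le2^{s+2}|y_j-y_k|\ \ (k\in\mathcal K_s^+,\ j\ge0).\tag{4.2}$$
For $j$ in stages up to $s+1$, the second inequality follows from the slopes of the zigzag. For later $j$, it follows from $|y_j-y_k|\ge2^{-s-2}$.

### 4.1 Twice continuously differentiable losses

**Theorem 2.** *Every test function with $\liminf_{t\downarrow0}\omega(t)/t^2=0$ fails for $C^2$ in dimension two.*

*Proof.* Since $\omega$ is nondecreasing, we can choose $N_s$ so that $\omega(2h_s)\le16^{-s}h_s^2/2$. Let $x^k=(y_k,\xi_k)$. For $k\in\mathcal K_s$, put
$$c_s=8^{-s}h_s,\quad\bar c_s=\sum_{i\ge s}c_i,\quad\mu_k=\frac{c_sh_s}4,\quad\gamma_k=\bar c_s+\mu_k+2\sum_{j>k}\mu_j.$$
Then $c_s\le\gamma_k\le\frac32\bar c_s\le3c_s$.

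Let $a_s^\pm=(1,\pm2^{-s-3})$. By (4.2),
$$\frac12\le\frac{\langle a_s^\pm,x^j-x^k\rangle}{y_j-y_k}\le\frac32\qquad(k\in\mathcal K_s,\ j\ne k).\tag{4.3}$$
So $b_k^\pm:=-\langle a_s^\pm,d^k\rangle$ lies in $[\eta_s/2,3\eta_s/2]$, and $\rho_k^\pm:=\mu_kb_k^\pm/\gamma_k<\eta_s/4$.

Fix a smooth convex $\psi$ with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$ and $\psi'(0)=\psi''(0)=1/2$. Write $\psi_\rho(t)=\rho\psi(t/\rho)$. Define $f=\sum_{s\ge s_0}f_s$, where
$$f_s(x)=c_s\psi_{\eta_s/8}\big(y-2^{-s-1}-\eta_s/4\big)+\sum_{k\in\mathcal K_s}\sum_\pm\mu_k\psi_{\rho_k^\pm}\big(\langle a_s^\pm,x-x^k\rangle\big).$$

For fixed $s$ and a fixed sign, the strips $|\langle a_s^\pm,x-x^k\rangle|\le\rho_k^\pm$ are disjoint by (4.2) and (4.3). Hence $\|\nabla^2f_s\|=O(c_s/\eta_s)=O(4^{-s})$ on $\mathbb R^2$. Also $\|\nabla f_s\|\le2c_s$. The function $f_s$ vanishes at all iterates of later stages, and therefore at the origin. It follows that $f$ is a nonnegative convex $C^2$ function, and it has the required derivative bounds when $s_0$ is large.

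Let $k\in\mathcal K_s$. Near $x^k$, the first term of $f_i$ is zero for $i<s$ and affine for $i\ge s$. The terms with weight $\mu_j$ are zero for $j<k$ and affine for $j>k$. Therefore
$$g^k=(\gamma_k,0),\qquad H^k=\sum_\pm\frac{\gamma_k}{2b_k^\pm}a_s^\pm(a_s^\pm)^\top\succ0,\qquad H^kd^k=-\frac{\gamma_k}2(a_s^++a_s^-)=-g^k.$$
Since $\|d^k\|\le2h_s$, we have $\nu_k=\gamma_k\eta_s\ge16^{-s}h_s^2/2\ge\omega(\|d^k\|)$.

No term of $f$ increases from $x^k$ to $x^{k+1}$. For each $i\ge s$, the first term of $f_i$ decreases by at least $\frac34c_i\eta_s$. The total decrease is thus at least $\frac34\bar c_s\eta_s\ge\nu_k/2$. This proves (4.1). ∎

### 4.2 Losses of higher smoothness

In the plane, the curvature placed at each iterate used up part of the slope in $y$. It therefore had to be confined to very thin strips, which makes higher derivatives large. We avoid this by winding the zigzag around circles of many sizes. Each iterate then becomes a sharp vertex of the convex hull of its stage, and its curvature can be prescribed separately.

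**Theorem 3.** *Let $r\ge2$ be an integer, $p>r$ and $\delta_0>0$. Put $M=\lceil(5r+2)/(p-r)\rceil$. Then $\omega(t)=\delta_0t^p$ fails for $C^r$ in dimension $2M+2$.*

*Proof.* In stage $s$, let $m=2^{s^2}$ and $N_s=m^M$, and abbreviate $h=h_s$ and $\eta=\eta_s$. All estimates below hold for $s\ge s_0$ once $s_0$ is large in terms of $r,p,\delta_0$.

**Step 1: the iterates.** Write $x=(y,\xi,w)\in\mathbb R^2\times\mathbb C^M$, with the real inner product. Attach to the $t$th point of stage $s$, for $0\le t\le N_s$, the coordinates
$$w_i=w_i^{(s)}+hm^{i-1}\big(e^{\mathrm it/m^i}-1\big),\qquad i=1,\dots,M.$$
Here $w^{(s_0)}=0$, and $w^{(s+1)}$ is the value at $t=N_s$. The vector $w$ moves by at most $\sqrt Mh/m$ per step and stays within $2\sqrt M/m$ of $w^{(s)}$. So it converges and remains small.

The points $x^k$ therefore lie in $[-1,1]^n$, have mutual distances at most 2, and have a unit segment of limit points. Moreover, $\|d^k\|\le2h$ for $k\in\mathcal K_s$. The argument for (4.2) gives
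$$\|x^j-x^k\|\le2^{s+3}|y_j-y_k|\qquad(k\in\mathcal K_s^+,\ j\ge0).\tag{4.4}$$

If $k\in\mathcal K_s$ indexes the $t$th point, put
$$a^k=m^{-1}\big(0,0,e^{\mathrm it/m},\dots,e^{\mathrm it/m^M}\big).$$
For $j\in\mathcal K_s^+$ with $\Delta=|j-k|\ge1$,
$$-\langle a^k,x^j-x^k\rangle=h\sum_{i=1}^Mm^{i-2}\Big(1-\cos\frac\Delta{m^i}\Big)\ge\frac{h\Delta}{3m^3}.\tag{4.5}$$
To see the inequality, keep one term with $m^{i-1}\le\Delta\le m^i$ and use $1-\cos\zeta\ge\zeta^2/3$ on $[0,1]$.

**Step 2: local models.** Let $e_y$ be the unit vector in the $y$ direction. For $k\in\mathcal K_s$, define
$$c_s=h^{r-1}m^{-5r},\qquad\gamma_s=\sum_{i>s}c_i/c_s=O(2^{-20s}),\qquad v^k=(1+2\gamma_s)e_y+a^k.$$
By (4.5) and $\|a^k\|=\sqrt M/m$, the number $\hat\nu_k=-\langle v^k,d^k\rangle$ satisfies $\eta\le\hat\nu_k\le(1+o(1))\eta$ as $s\to\infty$. The BFGS-type matrix
$$B_k=\frac{v^k(v^k)^\top}{\hat\nu_k}+I-\frac{d^k(d^k)^\top}{\|d^k\|^2}$$
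is positive definite, with $B_kd^k=-v^k$ and $\|B_k\|\le m/h$. Set
$$q_k(x)=\langle a^k,x-x^k\rangle+\max_{\|\zeta\|\le m^{-4}}\Big\{\langle\zeta,x-x^k\rangle-\tfrac12\langle\zeta,B_k^{-1}\zeta\rangle\Big\}.$$
This function is convex and $2^{-s-4}$-Lipschitz. The maximum lies between $0$ and $m^{-4}\|x-x^k\|$. It equals $\frac12\langle x-x^k,B_k(x-x^k)\rangle$ when $\|x-x^k\|\le h/m^5$. By (4.5) and $\|x^j-x^k\|\le2h\Delta$,
$$q_k(x^k)=0,\qquad q_k(x^j)\le-\frac h{4m^3}\quad(j\in\mathcal K_s^+,\ j\ne k).\tag{4.6}$$

In particular, $q_k\le0$ at both ends of the stage. Let $D_j$ be the distance from $y_j$ to $[2^{-s-1},2^{-s}]$. Applying (4.4) at the nearer end gives
$$q_k(x^j)\le D_j/2\qquad(j\notin\mathcal K_s).\tag{4.7}$$

**Step 3: gluing and smoothing.** Put
$$A^+(x)=y-2^{-s}-\eta/4,\qquad A^-(x)=2^{-s-1}+\eta/4-y,$$
$$G_s=\max\Big\{A^+,\ A^-,\ \max_{k\in\mathcal K_s}q_k\Big\}-A^-.$$
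The function $G_s$ is nonnegative, convex and 2-Lipschitz. At every iterate $x^j$, one piece of the maximum exceeds all the others by at least $h/(4m^3)$:

- If $j\in\mathcal K_s$, this piece is $q_j$, by (4.6) and $A^\pm(x^j)\le-\eta/4$.
- If $j$ belongs to an earlier stage, it is $A^+$, by (4.7), $A^+(x^j)=D_j-\eta/4$ and $D_j\ge2\eta$.
- If $j$ belongs to a later stage, it is $A^-$, by (4.7) and $A^-(x^j)=D_j+\eta/4$.

All pieces are 1-Lipschitz. So the same piece is largest on the ball of radius $h/m^5$ about $x^j$.

Let $f_s$ be the convolution of $G_s$ with a fixed smooth even probability density, scaled to have support radius $\rho=h/(2m^5)$. This convolution preserves affine functions and changes quadratics only by a constant. Thus $f_s$ vanishes near the iterates of later stages, and it is affine with gradient $2e_y$ near those of earlier stages. For $k\in\mathcal K_s$,
$$\nabla f_s(x^k)=e_y+a^k,\qquad\nabla^2f_s(x^k)=B_k,\qquad0\le f_s(x^k)+A^-(x^k)\le m^{-4}\rho.\tag{4.8}$$

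Define $f=\sum_{s\ge s_0}c_sf_s$. The derivatives of $c_sf_s$ of orders $1,\dots,r$ are uniformly $O(c_s\rho^{1-r})=O(m^{-5})$. Every $f_s$ vanishes at the limit points of $\{x^k\}$. Hence $f$ is a nonnegative convex $C^r$ function with the required derivative bounds.

**Step 4: verification of (4.1).** For $k\in\mathcal K_s$, Step 3 gives $g^k=c_sv^k$ and $H^k=c_sB_k$. So $H^k\succ0$ and $H^kd^k=-g^k$. By the choice of $M$,
$$\nu_k=c_s\hat\nu_k\ge h^rm^{-5r-1}\ge mh^p\ge\delta_0\|d^k\|^p.$$
By (4.8), and because $f_s$ vanishes at the end point of the stage, $f_s(x^k)-f_s(x^{k+1})\ge\frac34\eta$. The functions of earlier stages vanish at both points. Those of later stages are 2-Lipschitz, so their weighted sum changes by at most $4h\gamma_sc_s=o(c_s\eta)$. Consequently
$$f(x^k)-f(x^{k+1})\ge\big(\tfrac34-o(1)\big)c_s\eta\ge\nu_k/2.\qquad∎$$

Combining the three theorems gives the characterization.

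**Corollary 4.** *Consider Algorithm 1 under (2.5), for convex losses with Lipschitz gradient, over all dimensions, boxes, starting points and parameters allowed in Section 2.1.*

*(i) The iterates converge for every $C^2$ loss if and only if $\liminf_{t\downarrow0}\omega(t)/t^2>0$.*

*(ii) Let $\omega(t)=\delta_0t^p$ with $\delta_0,p>0$, and let $r\ge2$ be an integer. The iterates converge for every $C^r$ loss if and only if $p\le r$.*

**Remark.** Theorem 1 does not need strict complementarity, but the quadratic rate in [4, Theorem 7] does. On $[-1,1]$, take
$$f(x)=(x-1)^2-\sin x+x\cos1,$$
with $x^0=0$, $\tau\le1/12$ and $\lambda<\tau f'(0)^2/2$. Here $f'(1)=0$, and $f''=2+\sin x\in[1,3]$ is increasing on $[0,1]$. For $x\in[0,1)$ we therefore have
$$x<x-\tau f'(x)<1<x-f'(x)/f''(x).$$
Every Newton point is infeasible, whatever the test function. The iterates tend to 1 and satisfy $1-x^{k+1}\ge(1-3\tau)(1-x^k)$, so the rate is only linear.

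## 5 Conclusion

For convex losses with Lipschitz gradient and step sizes satisfying (2.5), the largest exponent in the acceptance test that guarantees convergence in all dimensions equals the order of smoothness of the loss. The quadratic test of Ye and Li lies exactly at this limit for their class $C^2$. It gives finite length even on degenerate faces of the box, while every test function with $\liminf_{t\downarrow0}\omega(t)/t^2=0$ admits a nonconvergent sequence of full Newton steps. The dimension in Theorem 3 grows as $p$ approaches $r$, and we have not determined the critical exponent in a fixed dimension when $r\ge3$.
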